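\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\Ms}{\mathsf{M}}
\newcommand{\Ns}{\mathsf{N}}
\newcommand{\Km}{\mathsf{K}_{\mathrm{mbs}}}
\newcommand{\Rm}{\mathsf{R}_{\mathrm{mbs}}}
\newcommand{\Rs}{\mathsf{R}_{\mathrm{sbs}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}

\begin{document}

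\title{The Exact Downlink--Sidelink Tradeoff of Linear Caching Schemes in Balanced Fog-RANs with Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the cache-aided Fog Radio Access Network (Fog-RAN) of Wan, Tuninetti, Ji and Caire, a macro-cell base station with $\Ns$ files broadcasts on a downlink to $\Km$ cache-less users and to $\Hs$ cache-equipped small-cell base stations, which also share a sidelink. For balanced networks, where each small cell serves $\Ls$ users, those authors bounded the tradeoff among memory, downlink load and sidelink load to within a factor of $22$. This paper determines that tradeoff exactly for linear schemes, at every memory size, provided that $\Ns-\Km\geq\Hs^3\Ls$. The schemes may code across files in the caches, relay what they receive, and use any number of sidelink rounds. The load region has at most three corner points and is attained by memory-sharing among known schemes. A second converse, for the same networks and libraries, puts no restriction on the placement or the decoders: as long as the transmitted messages are linear in the files, no nonlinear inter-file placement can lower the total load. Both proofs apply the scheme to the values of a polynomial whose coefficients are libraries. Unbalanced networks and nonlinear delivery remain open.
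\end{abstract}

\section{Introduction}
\label{sec:intro}

Coded caching turns the memory spread over a network into multicasting opportunities. In the scheme of Maddah-Ali and Niesen (MAN)~\cite{MAN}, each bit is stored in $t$ caches and each symbol sent by the server is useful to $t+1$ of them. In the Device-to-Device (D2D) scheme of Ji, Caire and Molisch (JCM)~\cite{JCM}, the caches transmit to each other. The sender gains nothing from its own symbol, so each symbol is useful to only $t$ caches.

The Fog Radio Access Network (Fog-RAN) of~\cite{WTJC} has both kinds of links, and charges them separately. This raises a question that neither model poses alone: \emph{at what rate can sidelink traffic be exchanged for downlink traffic?} Splitting the files between the two known schemes gives the rate $(t+1)/t$. But the links need not work in isolation. A cache can combine a downlink packet with its own content and forward the result, and a packet sent to a cache-less user can unlock content stored in coded form. The second effect is known to be useful~\cite{WTJC}. We show that, for linear schemes in balanced networks with large libraries, nothing more can be gained.

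\subsection{Brief Description of the Problem}

A Macro-cell Base Station (MBS) holds the library. Its downlink reaches $\Km$ users without caches and $\Hs$ Small-cell Base Stations (SBSs), each with a cache of $\Ms$ files. The SBSs share a broadcast sidelink, and each must recover the files requested by the users attached to it. We consider \emph{balanced} networks, in which every SBS has $\Ls$ users. The object of interest is the set of pairs (downlink load, sidelink load) that suffice for every demand.

For these networks,~\cite[Theorem~3]{WTJC} gives a linear scheme and~\cite[Theorem~8]{WTJC} shows that it is within a factor of $22$ of the best scheme of any kind. That scheme is designed for the two ends of the load region, where one link is used as little as possible. The corner points in between were left open.

\subsection{Related Works}

\paragraph{Systems with a downlink only}
With at least as many files as users, MAN is optimal under uncoded placement~\cite{WTP,YMAexact}. Uncoded placement has also been analyzed with shared caches~\cite{PUE} and with cache-less users~\cite{LE}. Coded placement does better for small libraries~\cite{TC}, and the linear tradeoff for three users and three files is found in~\cite{CX}. For arbitrary schemes and large libraries, Yu, Maddah-Ali and Avestimehr~\cite{YMA} proved a gap of at most $2$. With $\Hs$ users, their bounds are tight for $t\leq1$ and for $t\geq\lceil(\Hs-3)/2\rceil$.

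\paragraph{Systems with a sidelink}
The optimal D2D load is known under uncoded placement and one-shot delivery, in which each missing bit is decoded from a single message~\cite{YWSC}. With three users and two files, coded placement improves on it~\cite{WLK}. Order-optimal schemes for a server assisted by cooperating users appear in~\cite{CYWM}.

\paragraph{Related techniques}
We use reduced bases of polynomial modules, which go back to Forney~\cite{Forney}. The closest converse argument is Tian's for linear regenerating codes~\cite{Tian}, which attaches a Vandermonde vector to each node and extends the case settled in~\cite{PK}. Our inequality~\eqref{eq:libcount} is a dual form of his deletion inequality, and~\eqref{eq:reduce} is an entropic counterpart of his order-reduction lemma. Tuninetti~\cite{Tun} applies a placement to Reed--Solomon-coded libraries in order to construct schemes; we do so in a converse. We average with Han's inequality as in~\cite{WTJC}. From~\cite{YMA} we take the ordered chain rule, and the idea that coding across files forfeits part of the local caching gain.

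\subsection{Contributions}

Both results concern balanced networks with $\Ns-\Km\geq\Hs^3\Ls$ files beyond those of the cache-less users.
\begin{itemize}
\item \emph{The load region of linear schemes.} Theorem~\ref{thm:linear} gives the whole region for every memory size, and shows that the convex envelope in~\cite[Theorem~3]{WTJC} is exactly optimal among linear schemes. The key step is Lemma~\ref{lem:tx}, which charges downlink and sidelink symbols at different rates in one inequality, with no assumption of one-shot delivery. For smaller libraries with at least one file per user, the same proof gives an outer bound that differs from the inner bound only by a factor in memory.
\item \emph{Arbitrary placement.} Theorem~\ref{thm:arbitrary} gives the minimum total load over all placements, including nonlinear inter-file ones, when the delivery is linear.
\end{itemize}

\subsection{Paper Organization}
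Section~\ref{sec:model} gives the model. Sections~\ref{sec:linear} and~\ref{sec:arbitrary} present the two theorems, and Section~\ref{sec:conclusion} lists what remains open. The converse proofs are in the Appendices.

\subsection{Notation Convention}
We write $[a:b]:=\{a,\ldots,b\}$ and $[n]:=[1:n]$. System parameters are set in sans-serif, so $\Hs$ is the number of SBSs while $H(\cdot)$ is entropy, measured in files. For a vector space $\Vc$, we denote by $\Vc[z]$ the polynomials in $z$ with coefficients in $\Vc$.

\section{System Model}
\label{sec:model}

The files $F_1,\ldots,F_{\Ns}$ are independent and uniform on $\F^{\Bs}$, where $\F$ is a finite field. We assume $\Hs\geq2$, since the case $\Hs=1$ is solved in~\cite[Theorem~4]{WTJC}.

\emph{Placement Phase.} Before the demands are known, SBS $h\in[\Hs]$ stores a function $Z_h$ of the library with $H(Z_h)\leq\Ms$.

\emph{Delivery Phase.} Each of the $\Km+\Hs\Ls$ users requests one file. The MBS broadcasts at most $\Rm\Bs$ symbols, from which every cache-less user decodes its file. The SBSs then broadcast at most $\Rs\Bs$ symbols in total on the sidelink. Each sidelink message is a function of its sender's cache and of all earlier messages. We allow any number of rounds, on a schedule that depends on the demands; the model of~\cite{WTJC} has one round. Finally, each SBS decodes the files of its users from its cache and the messages.

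\begin{defn}
A scheme is \emph{linear} if the caches and the downlink are $\F$-linear functions of the library, and every sidelink message is an $\F$-linear function of its sender's cache and the earlier messages. A scheme has \emph{linear delivery} if, for every demand, all transmitted symbols are $\F$-linear functions of the library. In the latter class the placement and the decoders are arbitrary.
\end{defn}

\emph{Objective.} A triple $(\Ms,\Rm,\Rs)$ is achievable in a class if some sequence of schemes in the class, with $\Bs\to\infty$ and over any fields, meets these bounds in the limit and has vanishing error probability for every demand. Let
\begin{align}
\Ns':=\Ns-\Km,\qquad \Ns'':=\Ns'-(\Hs-1)\Ls,
\end{align}
and assume $\Ns'\geq\Hs\Ls$ throughout. We normalize the memory and the loads as
\begin{align}
\tau:=\frac{\Hs\Ms}{\Ns'},\qquad r_0:=\frac{\Rm-\Km}{\Ls},\qquad r_1:=\frac{\Rs}{\Ls}.
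\end{align}
The cache-less users force $r_0\geq0$. Let $\Rc_{\mathrm{lin}}$ be the set of pairs $(r_0,r_1)$ achievable by linear schemes with memory $\Ms$.

\section{Linear Schemes: The Exact Load Region}
\label{sec:linear}

\subsection{Main Results and Discussion}

For $x\geq0$, let $\Pc(x)$ be the set of nonnegative pairs $(r_0,r_1)$ such that
\begin{subequations}
\label{eq:region}
\begin{align}
(s+1)r_0+s\,r_1&\geq\Hs-s-\frac{\Hs}{s+1}(x-s), && s\in[0:\Hs-1],\label{eq:A}\\
(s+1)r_0+s\,r_1&\geq\Hs-s-\frac{\Hs+1}{s}(x-s), && s\in[\Hs].\label{eq:B}
\end{align}
\end{subequations}

\begin{thm}[Load region of linear schemes]
\label{thm:linear}
Consider a balanced Fog-RAN with any memory size $\Ms$.
\begin{enumerate}
\item[(a)] If $\Ns'\geq\Hs^3\Ls$, then $\Rc_{\mathrm{lin}}=\Pc(\tau)$.
\item[(b)] If $\Ns'\geq\Hs\Ls$, then $\Pc(\tau)\subseteq\Rc_{\mathrm{lin}}\subseteq\Pc(\tau\Ns'/\Ns'')$.
\end{enumerate}
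\end{thm}

The inner bound is recalled in Section~\ref{sub:ach}. The converse is proved in Appendices~\ref{app:avg} and~\ref{app:linear}. The factor $\Ns'/\Ns''$ in part (b) tends to one as $\Ns'/(\Hs\Ls)\to\infty$, uniformly in $\Hs$.

\paragraph*{On the corner points}
Define the MAN and JCM load pairs
\begin{align}
D_j:=\Big(\frac{\Hs-j}{j+1},\,0\Big),\ j\in[0:\Hs],\qquad
S_j:=\Big(0,\,\frac{\Hs-j}{j}\Big),\ j\in[\Hs].
\end{align}
Write $\tau=t+\theta$ with $t\in[0:\Hs-1]$ and $\theta\in[0,1)$. The corner points of $\Pc(\tau)$ are
\begin{align}
(1-\theta)D_t+\theta D_{t+1},\qquad
(1-\theta)D_t+\theta S_{t+1},\qquad
(1-\theta)S_t+\theta S_{t+1},
\label{eq:corners}
\end{align}
where the last is absent if $t=0$.

For $\theta=0$ and $t\geq1$, the region has the single nontrivial face
\begin{align}
(t+1)(\Rm-\Km)+t\,\Rs\geq\Ls(\Hs-t).
\end{align}
So the exchange rate between the links is exactly $(t+1)/t$.

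For $\theta>0$ there are two exchange rates. The content stored $t+1$ times moves to the sidelink first, at rate $(t+2)/(t+1)$. If $t\geq1$, the content stored $t$ times follows, at rate $(t+1)/t$. In particular, knowing the two ends of the region does not determine it.

\begin{example}
\rm
Let $\Hs=4$, $\tau=3/2$ and $\Ns'\geq64\Ls$. The linear region is given by $2r_0+r_1\geq2$ and $3r_0+2r_1\geq13/4$. Its corner points are $(13/12,0)$, $(3/4,1/2)$ and $(0,2)$. At $r_1=1/2$, sharing between the two ends needs $r_0=13/16$ instead of $3/4$. For comparison, the converse in~\cite[Theorem~1]{WTJC}, which covers all schemes, permits both $(5/8,0)$ and $(0,1)$.
\hfill$\square$
\end{example}

\paragraph*{Outline of the converse}
Under uncoded placement one classifies each bit by the number of caches that store it. A coded placement has no such numbers, so we construct substitutes.

Assign to SBS $h$ a field element $\lambda_h$. Consider the polynomials $u(z)$, with libraries as coefficients, such that the cache of SBS $h$ vanishes on $u(\lambda_h)$ for every $h$. They have a basis with integer degrees, and the sum of these degrees is the total memory. An uncoded bit stored $j$ times contributes a basis element of degree $j$.

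A second basis is built in the same way on the space of transmitted symbols. Counting the zeros of one determinant then shows that a basis element of degree $j+1$ accounts for at most $j+1$ decoded symbols if it belongs to the downlink, and at most $j$ if it belongs to the sidelink. The missing unit is a zero spent at the sender's own point $\lambda_h$.

\subsection{Achievability}
\label{sub:ach}

For completeness we recall the scheme of~\cite[Theorem~3]{WTJC}. Fix $j\in[0:\Hs]$ and split each file $F_n$ into equal subfiles $F_{n,\Wc}$, one for each $j$-subset $\Wc$ of $[\Hs]$. Each SBS in $\Wc$ stores the product of an $\Ns'\times\Ns$ Vandermonde matrix with $(F_{1,\Wc},\ldots,F_{\Ns,\Wc})$. This uses memory $\tau=j$.

The MBS first sends $\Km$ files that include those of the cache-less users. Any $\Ns'$ columns of the matrix are independent, so each SBS in $\Wc$ now knows $F_{n,\Wc}$ for all $n$. Then $\Ls$ rounds of MAN delivery attain $D_j$, and for $j\geq1$, $\Ls$ rounds of JCM delivery attain $S_j$. All operations are linear. The case $j=\Hs$ settles $\tau\geq\Hs$.

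For $\tau=t+\theta<\Hs$, memory-sharing attains the points in~\eqref{eq:corners}. By substitution, the first two meet~\eqref{eq:B} with equality for $s=t+1$, and the last two meet~\eqref{eq:A} with equality for $s=t$. The first lies on the axis $r_1=0$ and the last on the axis $r_0=0$. When $t=0$, the second lies on the boundary of~\eqref{eq:A}, which is parallel to the axis $r_0=0$. Hence every nonnegative pair satisfying these two inequalities dominates a convex combination of~\eqref{eq:corners}, and $\Pc(\tau)\subseteq\Rc_{\mathrm{lin}}$.

\section{Arbitrary Placement with Linear Delivery}
\label{sec:arbitrary}

\subsection{Main Results and Discussion}

The next theorem drops every assumption on the caches and the decoders. Its proof is in Appendices~\ref{app:avg} and~\ref{app:arbitrary}.

\begin{thm}[Minimum total load under arbitrary placement]
\label{thm:arbitrary}
Consider a balanced Fog-RAN with $\Ns'\geq\Hs^3\Ls/2$ and $\tau=t+\theta<\Hs$, where $t$ is an integer and $\theta\in[0,1)$. Over all schemes with linear delivery, the minimum of $\Rm+\Rs$ is
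\begin{align}
\Km+\Ls\left[(1-\theta)\frac{\Hs-t}{t+1}+\theta\,\frac{\Hs-t-1}{t+2}\right].
\label{eq:sum}
\end{align}
It is attained by the scheme of Section~\ref{sub:ach} with $\Rs=0$.
\end{thm}

\paragraph*{Consequence for the load region}
For $t\geq1$, the sidelink load of the last point in~\eqref{eq:corners} is at most $(t+1)/t$ times the downlink load of the first. So if any placement achieves $(r_0,r_1)$ with linear delivery, sharing between these two points achieves $(r_0,\frac{t+1}{t}r_1)$.

\paragraph*{The single bottleneck-link case}
Take $\Km=0$, $\Ls=1$ and $\Rs=0$. The theorem says that with $\Hs$ users and at least $\Hs^3/2$ files, a scheme can beat MAN only if its \emph{delivery} is nonlinear. This covers the memory range between the two regimes settled in~\cite{YMA}.

\paragraph*{Outline of the converse}
We give SBS $h$ the value at $\lambda_h$ of a random polynomial with $i$ libraries as coefficients. Because the delivery is linear, $i$ transcripts determine the transcripts for all these values. A random affine map is applied before each cache. It makes the model invariant under lowering the degree, although the caches are nonlinear.

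\section{Conclusions}
\label{sec:conclusion}

For balanced Fog-RANs with $\Ns-\Km\geq\Hs^3\Ls$, we found the exact tradeoff among memory, downlink load and sidelink load for linear schemes, and the exact minimum total load for arbitrary placement with linear delivery. We do not know whether a nonlinear placement can improve the points that use the sidelink, or whether nonlinear delivery can improve the region. The exact region for unequal numbers of users per SBS is also open.

\appendices

\section{Averaging over the Demands}
\label{app:avg}

Both converses bound a single scheme in terms of its own memory and loads. The bounds are continuous in these quantities, so they pass to limits.

Let the cache-less users request the files in $\Dc_0:=[\Ns'+1:\Ns]$. Let the users of SBS $h$ request the files in $\Dc_h$, where $\Dc_1,\ldots,\Dc_{\Hs}$ are uniformly random disjoint $\Ls$-subsets of $[\Ns']$. Put
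\[
\kappa:=(\Hs-1)\Ls,\qquad \Dc_{-h}:=\bigcup_{l\in[\Hs]\setminus\{h\}}\Dc_l .
\]
For every $h$, the set $\Dc_{-h}$ is a uniform $\kappa$-subset of $[\Ns']$. Given $\Dc_{-h}$, the set $\Dc_h$ is a uniform $\Ls$-subset of the remaining $\Ns''$ files.

We use Han's inequality~\cite[Theorem~17.6.1]{CT} in the following form. The average conditional entropy of $k$ out of $n$ random variables is at least $k/n$ times the conditional entropy of all $n$. Applied to a uniform vector in a subspace, it says that the projection on $k$ random blocks out of $n$ keeps, on average, at least a fraction $k/n$ of the dimension.

For $n\in[0:\Ns']$, let $c(n)$ be the average of $H(Z_h\mid F_{[\Ns]\setminus\Ac})$ over $h\in[\Hs]$ and over the $n$-subsets $\Ac$ of $[\Ns']$. Define
\begin{align}
\mu:=\frac{c(\Ns'')}{\Ns''},\qquad
\delta:=\mu-\frac{c(\Ns')-c(\Ns'-\Ls)}{\Ls}.
\end{align}
The quantity $\delta$ is zero when the files are cached separately.

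\begin{lem}
\label{lem:profile}
We have $\delta\geq0$, $\Hs\mu\leq\tau\Ns'/\Ns''$, and
\begin{align}
\Hs\mu&\leq\tau+\Hs\delta\kappa/\Ns',\label{eq:mu}\\
\frac1{\Hs}\sum_{h\in[\Hs]}\E\big[H(F_{\Dc_h}\mid Z_h,F_{\Dc_0})\big]&=\Ls(1-\mu+\delta).\label{eq:local}
\end{align}
\end{lem}

\begin{IEEEproof}
The increment $c(n+1)-c(n)$ is the average information between a cache and one file, given $\Ns-n-1$ other files. Since the files are independent, it is nonincreasing in $n$. Thus $c$ is concave, with $c(0)=0$ and $c(n)\leq\Ms$. The last bound gives $\Hs\mu\leq\tau\Ns'/\Ns''$.

The slope of $c$ on $[\Ns'-\Ls,\Ns']$ is $\mu-\delta$. As $\Ns''\leq\Ns'-\Ls$, its slopes on $[0,\Ns'']$ and on $[\Ns'',\Ns']$ are at least as large. Hence $\delta\geq0$ and
\[
\Ms\geq c(\Ns')\geq\Ns''\mu+\kappa(\mu-\delta)=\Ns'\mu-\kappa\delta,
\]
which is~\eqref{eq:mu}. Finally, the average of $I(F_{\Dc_h};Z_h\mid F_{\Dc_0})$ is $c(\Ns')-c(\Ns'-\Ls)$, which gives~\eqref{eq:local}.
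\end{IEEEproof}

\section{Proof of the Converse in Theorem~\ref{thm:linear}}
\label{app:linear}

\subsection{Reduction to Linear Algebra}

Consider a linear scheme with error probability below $1/2$. A library on which all observations of a decoder vanish must have the requested files equal to zero; otherwise that decoder errs with probability at least $1/2$. These are rank conditions, so they survive a field extension. We may therefore fix distinct $\lambda_1,\ldots,\lambda_{\Hs}\in\F$.

Let $\Vc=\F^{\Ns'\Bs}$ be the space of libraries that vanish on $\Dc_0$. Let $\Kc_h\subseteq\Vc$ be the kernel of the cache map of SBS $h$ on $\Vc$. For a fixed demand, let $\pi_h$ be the projection on the files in $\Dc_h$.

The cache-less users decode from the downlink, so the kernel of the downlink lies in $\Vc$. Its rank on $\Vc$ is therefore at most $(\Rm-\Km)\Bs$. Let $T_0$ be a row basis of the downlink on $\Vc$.

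From each sidelink message, remove the part that depends on earlier messages. This does not change the span of the transcript, and leaves a linear function of the sender's cache. Let $T_h$ collect these functions for sender $h$, and let $T:=(T_0,T_1,\ldots,T_{\Hs})$. Then $T_0$ has at most $r_0\Ls\Bs$ rows, $T_1,\ldots,T_{\Hs}$ have at most $r_1\Ls\Bs$ rows in total, and
\begin{align}
\Kc_h\subseteq\ker T_h,\qquad \Kc_h\cap\ker T\subseteq\ker\pi_h,\qquad h\in[\Hs].
\label{eq:code}
\end{align}

For $h\in[\Hs]$ and $i\in[0:\Hs-1]$, define
\begin{align}
\Uc_{h,i}&:=\big\{u\in\Vc[z]:\ \deg u\leq i,\ u(\lambda_h)\in\Kc_h,\notag\\
&\hspace{3cm} u(\lambda_l)\in\Kc_l\cap\ker\pi_l\text{ for all }l\neq h\big\},\\
y_{h,i}&:=\dim\{\pi_hu(\lambda_h):u\in\Uc_{h,i}\}.
\end{align}
We bound $\sum_hy_{h,i}$ from below using the caches, and from above using the transmissions.

\subsection{Two Facts on Polynomials}

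Both facts are standard; see, e.g.,~\cite{Forney} for reduced bases.

\begin{lem}
\label{lem:basis}
Let $\Qc_1,\ldots,\Qc_{\Hs}$ be subspaces of $\F^n$, and let $\Mc$ be the set of $u\in\F^n[z]$ with $u(\lambda_h)\in\Qc_h$ for all $h$. There are $u_1,\ldots,u_n\in\Mc$, linearly independent over $\F(z)$ and of degrees at most $\Hs$, such that
\begin{enumerate}
\item[(i)] every $u\in\Mc$ is an $\F[z]$-linear combination of those $u_e$ with $\deg u_e\leq\deg u$;
\item[(ii)] $\sum_e\deg u_e=\sum_h\operatorname{codim}\Qc_h$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $\Lambda_i$ be the space of coefficients of $z^i$ in the elements of $\Mc$ of degree at most $i$. Multiplication by $z$ shows that $\Lambda_{i-1}\subseteq\Lambda_i$. Also $\Lambda_{\Hs}=\F^n$, because $v\prod_h(z-\lambda_h)\in\Mc$ for every $v\in\F^n$.

Choose a basis of $\F^n$ adapted to this chain. For each basis vector that first appears in $\Lambda_i$, choose an element of $\Mc$ of degree $i$ with that leading coefficient. These elements are independent over $\F(z)$ since their leading coefficients are independent. Cancelling leading terms one at a time gives (i).

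The elements of $\Mc$ of degree at most $\Hs$ form a space of dimension $\sum_{i=0}^{\Hs}\dim\Lambda_i=\sum_e(\Hs+1-\deg u_e)$. By interpolation, this dimension also equals $(\Hs+1)n-\sum_h\operatorname{codim}\Qc_h$. This gives (ii).
\end{IEEEproof}

\begin{lem}
\label{lem:zeros}
If $A(z)$ is a polynomial matrix with $a$ columns and $\Delta(z)$ is a nonzero $a\times a$ minor of it, then $\sum_h\dim\ker A(\lambda_h)\leq\deg\Delta$.
\end{lem}

\begin{IEEEproof}
Let $k=\dim\ker A(\lambda_h)$. After a constant invertible change of columns, $k$ columns are divisible by $z-\lambda_h$. So $(z-\lambda_h)^k$ divides $\Delta$.
\end{IEEEproof}

\subsection{The Bound from the Caches}

\begin{lem}
\label{lem:cache}
There is a probability vector $(p_0,\ldots,p_{\Hs})$ with $\sum_jjp_j=\Hs\mu$ such that
\begin{align}
\frac1{\Ls\Bs}\,\E\sum_hy_{h,i}&\geq\sum_{j=0}^{i}(\Hs-j)p_j,\qquad i\in[0:\Hs-2],\label{eq:low}\\
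\frac1{\Ls\Bs}\,\E\sum_hy_{h,\Hs-1}&\geq\sum_{j=0}^{\Hs-1}(\Hs-j)p_j+\Hs\delta.\label{eq:top}
\end{align}
\end{lem}

\begin{IEEEproof}
For a $\kappa$-subset $\Dc$ of $[\Ns']$, let $\Vc_{\Dc}$ be the space of libraries in $\Vc$ that vanish on $\Dc$. Apply Lemma~\ref{lem:basis} to $\Vc_{\Dc}$ and its subspaces $\Kc_h\cap\Vc_{\Dc}$. Let $b_j(\Dc)$ be the number of basis elements of degree $j$, and put $p_j:=\E[b_j(\Dc)]/(\Ns''\Bs)$ for uniform $\Dc$. The codimension of $\Kc_h\cap\Vc_{\Dc}$ in $\Vc_{\Dc}$ is $\Bs\,H(Z_h\mid F_{\Dc\cup\Dc_0})$. So $\sum_jp_j=1$, and (ii) gives $\sum_jjp_j=\Hs\mu$.

Form the matrix whose columns are the basis elements of degree at most $i$, and let $U_{h,i}(\Dc)$ be its column space at $z=\lambda_h$. It has a nonzero maximal minor, of degree at most $\sum_{j\leq i}jb_j(\Dc)$. By Lemma~\ref{lem:zeros},
\begin{align}
\sum_h\dim U_{h,i}(\Dc)\geq\sum_{j\leq i}(\Hs-j)\,b_j(\Dc).
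\label{eq:libcount}
\end{align}

When $\Dc=\Dc_{-h}$, these columns belong to $\Uc_{h,i}$, so $y_{h,i}\geq\dim\pi_hU_{h,i}(\Dc_{-h})$. Given $\Dc_{-h}$, the space $U_{h,i}(\Dc_{-h})$ does not depend on $\Dc_h$. Han's inequality therefore gives
\[
\E[y_{h,i}]\geq\frac{\Ls}{\Ns''}\,\E\big[\dim U_{h,i}(\Dc)\big],
\]
where $\Dc$ has the same uniform law for every $h$. Summing over $h$ and using~\eqref{eq:libcount} proves~\eqref{eq:low}.

For $i=\Hs-1$, note that $w\prod_{l\neq h}(z-\lambda_l)\in\Uc_{h,\Hs-1}$ for every $w\in\Kc_h$. Hence
\[
y_{h,\Hs-1}\geq\dim\pi_h\Kc_h=\Bs\,H(F_{\Dc_h}\mid Z_h,F_{\Dc_0}).
\]
Now~\eqref{eq:top} follows from~\eqref{eq:local} and $\sum_j(\Hs-j)p_j=\Hs(1-\mu)$.
\end{IEEEproof}

\subsection{The Bound from the Transmissions}

\begin{lem}
\label{lem:tx}
For each demand there are nonnegative numbers $\alpha_j,\beta_j$, $j\in[0:\Hs-1]$, with $\sum_j\alpha_j\leq r_0\Ls\Bs$ and $\sum_j\beta_j\leq r_1\Ls\Bs$, such that
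\begin{align}
\sum_hy_{h,i}\leq\sum_{j=0}^{i}\big[(j+1)\alpha_j+j\beta_j\big],\qquad i\in[0:\Hs-1].
\label{eq:tx}
\end{align}
\end{lem}

\begin{IEEEproof}
The values of $T$ lie in a coordinate space with one downlink block and $\Hs$ sidelink blocks. Apply Lemma~\ref{lem:basis} to this space and the subspaces
\[
\Qc_h:=T(\Kc_h\cap\ker\pi_h),
\]
and let $\Mc$ be the resulting module. Let $A_i(z)$ be the matrix whose columns are the basis elements of degree at most $i+1$, and let $a_i$ be its number of columns.

\emph{Step 1: Definition of $\alpha_j$ and $\beta_j$.}
Let $\sigma_i$ be the rank over $\F(z)$ of the sidelink rows of $A_i$, and let $\rho_i:=a_i-\sigma_i$. Then $\rho_i$ is the dimension of the space of vectors in the $\F(z)$-span of the columns that have zero sidelink coordinates. So both $\rho_i$ and $\sigma_i$ are nondecreasing in $i$, with $\rho_i\leq r_0\Ls\Bs$ and $\sigma_i\leq r_1\Ls\Bs$. Put
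\[
\alpha_j:=\rho_j-\rho_{j-1},\qquad\beta_j:=\sigma_j-\sigma_{j-1},
\]
where $\rho_{-1}=\sigma_{-1}=0$.

\emph{Step 2: Removing the senders' zeros.}
By~\eqref{eq:code}, block $h$ of every vector in $\Qc_h$ is zero. So the rows of $A_i$ in block $h$ are divisible by $z-\lambda_h$. Divide them by $z-\lambda_h$, for every $h\in[\Hs]$, and call the resulting polynomial matrix $\widetilde A_i$.

Choose $\sigma_i$ independent sidelink rows of $A_i$ and complete them to a row basis with downlink rows. The corresponding minor of $A_i$ is nonzero. Its degree is at most the sum of the column degrees, hence at most $\sum_{j\leq i}(j+1)(\alpha_j+\beta_j)$. The same minor of $\widetilde A_i$ has degree smaller by $\sigma_i=\sum_{j\leq i}\beta_j$. By Lemma~\ref{lem:zeros},
\begin{align}
\sum_h\dim\ker\widetilde A_i(\lambda_h)\leq\sum_{j\leq i}\big[(j+1)\alpha_j+j\beta_j\big].
\label{eq:drop}
\end{align}

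\emph{Step 3: Decoding forces further zeros.}
It remains to show that $y_{h,i}\leq\dim\ker\widetilde A_i(\lambda_h)$. For $u\in\Uc_{h,i}$, let
\[
x(z):=(z-\lambda_h)\,Tu(z).
\]
Then $x(\lambda_h)=0$, and $x(\lambda_l)\in\Qc_l$ for $l\neq h$. So $x\in\Mc$, and $\deg x\leq i+1$. By Lemma~\ref{lem:basis}, $x=A_i\gamma$ for a unique polynomial vector $\gamma$, which depends linearly on $u$.

The vector $\widetilde A_i\gamma$ is $x$ with block $l$ divided by $z-\lambda_l$, for each $l\in[\Hs]$. At $z=\lambda_h$, every block other than block $h$ vanishes, because it keeps the factor $z-\lambda_h$. Block $h$ equals $T_hu(\lambda_h)$, which is zero because $u(\lambda_h)\in\Kc_h$. Thus
\[
\gamma(\lambda_h)\in\ker\widetilde A_i(\lambda_h).
\]

Suppose that $\gamma(\lambda_h)=0$. Then $\gamma/(z-\lambda_h)$ is a polynomial vector, so $Tu=A_i\gamma/(z-\lambda_h)$ belongs to $\Mc$. Hence $Tu(\lambda_h)=Tw$ for some $w\in\Kc_h\cap\ker\pi_h$. The library $u(\lambda_h)-w$ lies in $\Kc_h\cap\ker T$, and~\eqref{eq:code} gives $\pi_hu(\lambda_h)=0$.

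Therefore the linear map $u\mapsto\pi_hu(\lambda_h)$ factors through $u\mapsto\gamma(\lambda_h)$. Its rank $y_{h,i}$ is at most $\dim\ker\widetilde A_i(\lambda_h)$, and~\eqref{eq:drop} gives~\eqref{eq:tx}.
\end{IEEEproof}

\subsection{Combining the Bounds}

Fix $s\in[0:\Hs]$. Define the nonincreasing weights
\[
w_j:=\frac{s+1}{j+1}\ \text{ for }j\leq s,\qquad w_j:=\frac sj\ \text{ for }j>s .
\]
They satisfy $(j+1)w_j\leq s+1$ and $jw_j\leq s$ for all $j$.

Average~\eqref{eq:tx} over the demands and apply Lemma~\ref{lem:cache}. Multiply inequality $i$ by $w_i-w_{i+1}$ for $i\leq\Hs-2$, multiply the last by $w_{\Hs-1}$, and add. This gives
\begin{align}
(s+1)r_0+s\,r_1
&\geq\frac1{\Ls\Bs}\,\E\sum_{j=0}^{\Hs-1}w_j\big[(j+1)\alpha_j+j\beta_j\big]\notag\\
&\geq\sum_{j=0}^{\Hs}g(j)\,p_j+w_{\Hs-1}\Hs\delta,
\label{eq:abel}
\end{align}
where $g(j):=w_j(\Hs-j)$. We have $g(s)=\Hs-s$ and
\begin{align*}
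g(j)-g(s)&=\frac{\Hs+1}{j+1}(s-j)\geq\frac{\Hs+1}{s}(s-j), && j<s,\\
g(s)-g(j)&=\frac{\Hs}{j}(j-s)\leq\frac{\Hs}{s+1}(j-s), && j>s.
\end{align*}
Let $\eta$ be either slope in~\eqref{eq:region}, that is, $\eta=\Hs/(s+1)$ or, if $s\geq1$, $\eta=(\Hs+1)/s$. The first slope is the smaller, so in both cases $g(j)\geq\Hs-s-\eta(j-s)$ for all $j$. By~\eqref{eq:abel},
\begin{align}
(s+1)r_0+s\,r_1\geq\Hs-s-\eta(\Hs\mu-s)+w_{\Hs-1}\Hs\delta.
\label{eq:master}
\end{align}

Part (b) follows, since $\delta\geq0$ and $\Hs\mu\leq\tau\Ns'/\Ns''$.

For part (a), first let $s\geq1$. Then $w_{\Hs-1}\geq1/\Hs$, while
\[
\frac{\eta\kappa}{\Ns'}\leq\frac{(\Hs+1)(\Hs-1)\Ls}{\Hs^3\Ls}\leq\frac1{\Hs}.
\]
Substituting~\eqref{eq:mu} in~\eqref{eq:master} leaves a nonnegative multiple of $\delta$, and yields~\eqref{eq:region} with $x=\tau$.

The case $s=0$ is a bound of~\cite[Theorem~1]{WTJC}. To see it here, let $\Kc:=\bigcap_h\Kc_h$, which does not depend on the demand and has dimension at least $(1-\tau)\Ns'\Bs$. The sidelink vanishes on $\Kc$. By~\eqref{eq:code}, the rank of $T_0$ is then at least the dimension of the projection of $\Kc$ on the $\Hs\Ls$ files requested at the SBSs. Han's inequality gives $r_0\geq\Hs(1-\tau)$. This completes the proof of Theorem~\ref{thm:linear}.

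\section{Proof of Theorem~\ref{thm:arbitrary}}
\label{app:arbitrary}

Achievability is the first point in~\eqref{eq:corners}. For the converse, put $r:=r_0+r_1$. For a fixed demand, let $T$ now denote the linear map from the whole library $F$ to the whole transcript, and let $\phi_h$ be the placement function of SBS $h$. By Fano's inequality,
\begin{align}
H(TF\mid F_{\Dc_0})\leq\Ls r+\varepsilon,\qquad H(F_{\Dc_h}\mid Z_h,TF)\leq\varepsilon,
\label{eq:fano}
\end{align}
where $\varepsilon$ vanishes along the sequence of schemes. We label the SBSs in a uniformly random order, independent of the demands, and include this order in $\E$.

\subsection{The Random Polynomial}

Let $\G$ be an extension of $\F$ with at least $\Hs$ elements, and fix distinct $\lambda_1,\ldots,\lambda_{\Hs}\in\G$. Through an $\F$-basis of $\G$, a vector in $\G^{\Ns\Bs}$ is a tuple of libraries over $\F$. We run the scheme on each of them separately, and take $\Bs\log|\G|$ as the unit of entropy. For a uniform vector,~\eqref{eq:fano} and the function $c$ are unchanged. Moreover, $T$ acts $\G$-linearly.

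For $i\geq0$, let $P$ be a uniform polynomial of degree less than $i$ with coefficients in $\G^{\Ns\Bs}$; for $i=0$ it is zero. For $l\in[\Hs]$, let $a_l\in\G^{\Ns\Bs}$ and $m_l\in\G\setminus\{0\}$ be uniform, with all these variables independent. Define
\begin{align}
O_l:=\phi_l\big(a_l+m_lP(\lambda_l)\big).
\end{align}
These observations do not depend on the demands. For a set $\Dc$ of files, $P_{\Dc}$ denotes the part of $P$ on those files. All entropies below are conditioned on $(a_l,m_l)_{l\in[\Hs]}$ and on $P_{\Dc_0}$.

For a uniform $\kappa$-subset $\Dc$ of $[\Ns']$, let
\[
e_k(i):=\E\big[H(O_1,\ldots,O_k\mid P_{\Dc})\big].
\]
Clearly $e_0(i)=e_k(0)=0$. For $i\geq1$ each $a_l+m_lP(\lambda_l)$ is a uniform library, so
\begin{align}
e_1(i)=\mu\Ns'',\qquad e_k(i)\leq k\mu\Ns'',\qquad e_{\Hs}(i)\leq i\,\Ns''.
\label{eq:ebounds}
\end{align}
The last bound holds because $P$ has $i$ coefficients.

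We claim that, for $i\geq1$,
\begin{align}
\E\big[H(P(\lambda_k)\mid O_1,\ldots,O_k,P_{\Dc})\big]=\Ns''-e_k(i)+e_{k-1}(i-1).
\label{eq:reduce}
\end{align}
Write $P(z)=v+(z-\lambda_k)Q(z)$. Here $v=P(\lambda_k)$ is uniform, and $Q$ is an independent uniform polynomial of degree less than $i-1$. Given $v$, the observation $O_k$ is constant. For $l<k$,
\[
O_l=\phi_l\big(a'_l+m'_lQ(\lambda_l)\big),\qquad a'_l:=a_l+m_lv,\quad m'_l:=m_l(\lambda_l-\lambda_k).
\]
The family $(a'_l,m'_l)_{l<k}$ has the same law as $(a_l,m_l)_{l<k}$ and is independent of $(v,Q)$. Given $v$, the two families determine each other, and so do $P_{\Dc}$ and $Q_{\Dc}$. Hence
\[
\E\big[H(O_1,\ldots,O_k\mid v,P_{\Dc})\big]=e_{k-1}(i-1).
\]
Since $H(v\mid P_{\Dc})=\Ns''$, expanding $I(v;O_1,\ldots,O_k\mid P_{\Dc})$ in the two ways gives~\eqref{eq:reduce}.

\subsection{Decoding}

Fix $i\geq1$. The polynomial $Y:=TP$ has $i$ coefficients, each the transcript of an independent library. So $H(Y)\leq i(\Ls r+\varepsilon)$ by~\eqref{eq:fano}.

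Let $V_k:=P_{\Dc_k}(\lambda_k)$. The transcript for the library $a_k+m_kP(\lambda_k)$ is $Ta_k+m_kY(\lambda_k)$; this is the only use of linearity. Hence $H(V_k\mid O_k,Y)\leq\varepsilon$, and the chain rule gives
\begin{align}
H(Y)&\geq\sum_{k\in[\Hs]}I\big(Y;V_k\mid O_1,\ldots,O_k,V_1,\ldots,V_{k-1}\big)\notag\\
&\geq\sum_{k\in[\Hs]}H\big(V_k\mid O_1,\ldots,O_k,V_1,\ldots,V_{k-1}\big)-\Hs\varepsilon.
\label{eq:chain}
\end{align}

In term $k$, condition further on $P_{\Dc_{-k}}$, which determines $V_1,\ldots,V_{k-1}$. By Han's inequality and~\eqref{eq:reduce}, the expectation of this term is at least
\[
\Ls\left(1-\frac{e_k(i)-e_{k-1}(i-1)}{\Ns''}\right).
\]
For $k=1$ this bound equals $\Ls(1-\mu)$, whereas by~\eqref{eq:local} the expectation is exactly $\Ls(1-\mu+\delta)$. Therefore
\begin{align}
i\,r\geq\Hs+\delta-\frac1{\Ns''}\sum_{k\in[\Hs]}\big[e_k(i)-e_{k-1}(i-1)\big]-\frac{(i+\Hs)\varepsilon}{\Ls}.
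\label{eq:level}
\end{align}

\subsection{Summing over the Degrees}

Let $s:=t+1$ and add~\eqref{eq:level} over $i\in[s]$. The double sum telescopes, and by~\eqref{eq:ebounds},
\begin{align*}
\sum_{i\in[s]}\sum_{k\in[\Hs]}\big[e_k(i)-e_{k-1}(i-1)\big]
&=\sum_{k\in[\Hs]}e_k(s)+\sum_{i=1}^{s-1}e_{\Hs}(i)\\
&\leq\Ns''\left[\frac{(\Hs+1)\Hs\mu}{2}+\frac{s(s-1)}2\right].
\end{align*}
Using~\eqref{eq:mu}, we obtain
\begin{align}
\frac{s(s+1)}2\,r\geq s\Hs-\frac{s(s-1)}2-\frac{(\Hs+1)\tau}2
+\delta\left[s-\frac{(\Hs+1)\Hs\kappa}{2\Ns'}\right]-O(\varepsilon).
\end{align}
The coefficient of $\delta$ is nonnegative, because $(\Hs+1)\Hs\kappa\leq\Hs^3\Ls\leq2\Ns'$. Dropping that term and letting $\varepsilon\to0$ gives
\begin{align}
r\geq\frac{2\Hs-s+1}{s+1}-\frac{(\Hs+1)\,\tau}{s(s+1)}.
\end{align}
The right-hand side is affine in $\tau$. It equals $(\Hs-t)/(t+1)$ at $\tau=t$ and $(\Hs-t-1)/(t+2)$ at $\tau=t+1$. This proves~\eqref{eq:sum}.

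\end{document}
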